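# Learning Latent Trees of Unbounded Degree and Depth in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to learn a latent tree graphical model on $m$ observed variables from few samples. Choi, Tan, Anandkumar and Willsky showed that $O(\log m)$ samples suffice when the effective depth is bounded, using algorithms that take at least quadratic time. We give an algorithm, *FastGrouping*, that uses $O(\log m)$ samples and runs in time $O(m^{2\omega/3+\epsilon})$, where $\omega$ is the matrix multiplication exponent. With the recent bound $\omega\le 9/4$, this is $O(m^{3/2+\epsilon})$. The exponent does not depend on the strength of the edges. The model may be Gaussian or discrete, degrees are unrestricted, and observed nodes may be internal. With $O(\log^2 m)$ samples, the same running time holds at any depth under a branching condition, which covers the whole Kesten–Stigum regime of Gaussian and binary models. Any smaller exponent would carry over to the light bulb problem.

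**Keywords:** Latent Tree Models, Structure Learning, Subquadratic Algorithms, Correlation Search

## 1. Introduction

Hidden variables often give a compact explanation of the dependence among many measurements. When the hidden and observed variables are Markov on a tree, inference takes linear time, which makes such models attractive for very large collections of species, words or sensors. Learning the tree has remained much more expensive than using it.

Choi et al. (2011) proposed two learning algorithms, recursive grouping and CLGrouping. Their Theorems 10–12 state that, with bounded edge distances and bounded effective depth, $O(\log m)$ samples suffice, and that CLGrouping takes time $O(m^2\log m+|J|\Delta^3)$. Here $|J|$ and $\Delta$ are the number of internal nodes and the maximum degree of the Chow-Liu tree. The data consist of only $O(m\log m)$ numbers, so the running time is nearly quadratic in the input size, or worse.

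This paper makes three contributions. First, we reduce the time to $O(m^{2\omega/3+\epsilon})$ while keeping the logarithmic sample complexity. The exponent is below $1.582$ by Alman et al. (2025), and at most $3/2+\epsilon$ by OpenAI (2026). No degree bound is needed, even though a method that works from the exact distance matrix must then read $\Omega(m^2)$ entries. Second, we replace the effective depth by a *branching radius*, which can remain bounded on arbitrarily deep trees. This costs at most one more logarithmic factor in the number of samples. Third, we show that trees with two hidden nodes already contain the light bulb problem, whose best published exponent for weak correlations is $2\omega/3$.

The algorithm covers the tree by clusters of bounded diameter and resolves each cluster by correlation search. Near a node of large degree almost all pairs are strongly correlated, so we first cancel the common factor, which makes the search sparse. To reach deep hidden nodes, we represent each one by two linear estimators built in different branches. The correlation of two such nodes is the least of four covariances, however the estimators overlap.

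### 1.1 Related Work

Erdős et al. (1999) introduced reconstruction from short distances, and Csűrös (2002) achieved quadratic time. King et al. (2003) showed that distance-based methods with polylogarithmically many samples need nearly quadratic time. Devroye et al. (2024) use $O(\Delta m\log_\Delta m)$ distance queries on trees of maximum degree $\Delta$, but need accurate estimates of long distances too.

The closest work is by Brown and Truszkowski (2012). They use locality-sensitive hashing to obtain subquadratic time from $O(\log m)$ samples. Their models are binary and symmetric, with internal degree three and discretized edge lengths in the Kesten–Stigum regime. Their exponent grows with the edge lengths: it is about $1.47$ for flip probabilities up to $0.05$, and $1.85$ for flip probabilities up to $0.1$. Under the same assumptions, Theorem 12(iii) gives $3/2+\epsilon$ throughout the regime. Their bound remains better for very short edges.

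Estimating hidden states in order to learn deep trees goes back to Mossel (2004), Daskalakis et al. (2011) and Mihaescu et al. (2013), who obtain $O(\log m)$ samples for binary symmetric models. Mossel et al. (2013) obtain $O(\log^2m)$ samples for Gaussian and reversible models on balanced trees. We borrow their use of recalibrated linear estimators with fresh samples in each round. The estimators are the flow estimators of Evans et al. (2000). Daskalakis et al. and Brown and Truszkowski also compare several estimators at one node, in order to detect overlaps.

Our search routine adapts the algorithms of Valiant (2015) and Karppa et al. (2018), with the random features of Kar and Karnick (2012) and index decoding in the spirit of Pagh (2013). We claim no new exponent for correlation search. The clustering follows the sampling hierarchy of Thorup and Zwick (2005). The final step is an incremental insertion, as in Csűrös (2002).

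### 1.2 Paper Organization

Section 2 defines the models and the branching radius. Section 3 explains how to measure distances between hidden nodes. Section 4 gives the fast grouping routines, and Section 5 gives the algorithm and the main theorem. Section 6 discusses limits on the running time, and Section 7 concludes. Proofs are in the Appendix.

## 2. Latent Tree Graphical Models

### 2.1 Notation

Let $T=(W,E)$ be a tree whose observed nodes form a set $V$ of size $m\ge2$. The other nodes are hidden. We write $[v,w]$ for the path from $v$ to $w$. A *branch at $w$* is a connected component of $T-w$. In a rooted tree, an *antichain* is a set of nodes none of which is an ancestor of another. The *effective depth* $\delta$ is the largest number of hops from a hidden node to its nearest observed node. Running times count arithmetic operations on real numbers.

### 2.2 Models and Information Distances

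The vector $(X_w)_{w\in W}$ is Markov on $T$, and we receive independent samples of $(X_i)_{i\in V}$. For a centered Gaussian model, let $\rho_{vw}$ be the absolute correlation of $X_v$ and $X_w$. For a discrete model on $K\ge2$ symbols, let

$$\rho_{vw}=\frac{|\det \mathbf J^{vw}|}{\sqrt{\det \mathbf M^v\det \mathbf M^w}},$$

where $\mathbf J^{vw}$ is the joint probability matrix and $\mathbf M^v$ is the diagonal matrix of marginals. The *information distance* $d_{vw}=-\log\rho_{vw}$ is additive along paths. Following Choi et al., we assume:

- **(C1)** Every hidden node has degree at least three.
- **(C2)** Every edge has distance in $[l,u]$. Without loss of generality, $0<l\le1$.

For discrete models, let $\mu>0$ be a lower bound on $K!\det\mathbf M^w$ for all $w$. This excludes vanishingly rare states. Symmetric models have uniform marginals, so $\mu=K!/K^K$. For Gaussian models, put $\mu=1$.

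### 2.3 Branching Radius

**Definition 1 (Branching Radius).** The model has *branching radius at most* $r\ge1$ if the following holds for every node $w$, taken as the root, and every branch at $w$. The part of the branch within distance $r$ of $w$ contains either an observed node or an antichain $S$ with $\sum_{x\in S}\rho_{wx}^2\ge8$. The model is *shallow* at radius $r$ if the first alternative always holds.

In particular, every edge has distance at most $r$.

**Proposition 2 (Bounds on the Branching Radius).**

(i) *The model is shallow at radius $\max\{1,(2\delta+1)u\}$.*

(ii) *Suppose every hidden node has degree at least $b+1$ and $be^{-2u}>1$. Then the branching radius is bounded in terms of $b$ and $u$ alone.*

By (C1), we may always take $b=2$. For Gaussian and binary models, $2e^{-2u}>1$ is the Kesten–Stigum condition. When $2e^{-2u}<1$, deep Gaussian trees can require polynomially many samples (Mossel et al., 2013, Theorem 2).

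## 3. Information Distances Between Hidden Nodes

### 3.1 A Scalar Representation

The following lemma lets us treat both classes of models together. A *copy* means one sample in the Gaussian case and a group of $K$ samples in the discrete case.

**Lemma 3 (Scalar Representation).** *There are real random variables $(Z_w)_{w\in W}$ with $\mathbb E Z_vZ_w=\rho_{vw}$ such that:*

(i) *Each copy reveals an independent realization of $(\sigma_iZ_i)_{i\in V}$, for fixed unknown numbers $\sigma_i\ne0$.*

(ii) *Let $Y,Y'$ be linear combinations of the $Z_w$ with second moments at most $v\ge1$, and let $\tau\le1$. The average of $YY'$ over $N$ copies is within $\tau$ of $\mathbb EYY'$, except with probability $2\exp(-cN(\tau l\mu/v)^2)$. Here $c>0$ is an absolute constant.*

### 3.2 Proxies and Beacons

**Definition 4 (Proxy and Beacon).** A *proxy* for a node $w$ is a variable

$$Y=\sum_{i\in V}\nu_i\,Z_i/\rho_{wi},$$

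where $\nu$ is a probability vector whose support equals $\{w\}$ or lies in one branch at $w$. The proxy *avoids* a node $v\neq w$ if its support misses the branch containing $v$. A *beacon* at $w$ is a pair of proxies for $w$ whose supports do not meet a common branch.

Every observed node $i$ has the beacon $(Z_i,Z_i)$. In distances and paths, we identify a beacon with its location.

**Lemma 5 (Minimum of Four Covariances).** *Let $Y,Y'$ be proxies for $v,w$. Then $\mathbb EYY'\ge\rho_{vw}$.*

(i) *Suppose $v\ne w$. Equality holds if $Y$ avoids $w$ and $Y'$ avoids $v$. Otherwise $\mathbb EYY'\ge e^{2l}\rho_{vw}$.*

(ii) *Suppose $v=w$. Equality holds if no branch meets both supports.*

*Consequently, for beacons at $v$ and $w$, the least of the four covariances between their proxies is $\rho_{vw}$.*

### 3.3 Estimated Distances

Fix $\epsilon\in(0,1]$ and set

$$h=\lceil 11/\epsilon\rceil,\qquad \chi=(10h+10)^h,\qquad L=8\chi^2r,$$

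$$A=e^L/l,\qquad \xi=A^{-4h-4},\qquad \tau=\xi A^{-4}.$$

Note that $A\ge e^{100r}$.

The copies are divided into *batches* of size $N$. For each proxy $Y$, the algorithm stores an array holding the values of $\beta Y$ on all copies, where $\beta$ is an unknown scalar. We write $y$ for this array. The inner product $\langle y,y'\rangle$ is the average of products over the current batch. We will maintain two conditions:

- **(I)** Every stored proxy has $\mathbb EY^2\le e^{4r}$ and $\big||\beta|-1\big|\le\xi/A$.
- **(E)** For all stored proxies $Y,Y'$, the average of $YY'$ over the current batch is within $\tau$ of $\mathbb EYY'$.

For beacons $a,b$ with arrays $y_a^1,y_a^2$ and $y_b^1,y_b^2$, define

$$\hat\rho_{ab}=\min_{s,t\in\{1,2\}}|\langle y_a^s,y_b^t\rangle|,\qquad \hat d_{ab}=-\log\hat\rho_{ab}.$$

**Lemma 6 (Accuracy of Estimated Distances).** *Under (I) and (E):*

(i) *$|\langle y,y'\rangle-\operatorname{sgn}(\beta\beta')\,\mathbb EYY'|\le\xi$, and hence $|\hat\rho_{ab}-\rho_{ab}|\le\xi$.*

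(ii) *If $\min\{d_{ab},\hat d_{ab}\}\le4L$, then $|\hat d_{ab}-d_{ab}|\le l/20$.*

(iii) *If $0<d_{ab}\le L$, then $Y_a^s$ avoids $b$ and $Y_b^t$ avoids $a$ if and only if $|\langle y_a^s,y_b^t\rangle|\le e^l\hat\rho_{ab}$.*

For three beacons at pairwise distances at most $4L$, it follows that

$$\hat g(a;b,c)=\tfrac12\big(\hat d_{ab}+\hat d_{ac}-\hat d_{bc}\big) \tag{1}$$

is within $3l/40$ of the distance from $a$ to $[b,c]$.

## 4. Grouping Without the Distance Matrix

In this section we assume (I) and (E), and we allow several beacons at one node. Each routine may fail with a prescribed probability $\zeta$. For an input of $M$ vectors or beacons, $\tilde O$ hides a polynomial in $A$, the array length and $\log(M/\zeta)$. This polynomial depends only on $h$.

### 4.1 Sparse Correlation Search

**Lemma 7 (Search).** *Let $0<\theta\le1/2$ and let $s\ge1$ be an integer. Consider two lists of at most $M$ vectors in the unit ball of $\mathbb R^{N'}$. Suppose that at most $sM$ pairs, one vector from each list, have absolute inner product greater than $\theta^{h+1}$. With probability at least $1-\zeta$, the pairs with absolute inner product at least $\theta$ can be listed in time*

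$$M^{2\omega/3+5/h}\,s^3\,\theta^{-24}N'\operatorname{polylog}(M/\zeta).$$

The lemma cannot be applied directly to a latent tree, since in a star every pair is strongly correlated. The next two routines create the sparsity it needs.

### 4.2 Covering the Tree by Clusters

The routine **Cover** takes $M$ beacons and a scale $R\in[4r,8\chi r]$. Put $r_t=10R(10h+10)^{h-t}$. All beacons start out active. For $t=1,\dots,h$:

1. Form a set $S_t$ by including each beacon, active or not, independently with probability $p_t=M^{t/h-1}$.
2. For each $c\in S_t$, output the *cluster* of all active $a$ with $\hat d_{ac}\le2r_t$. These pairs are found with Search.
3. Deactivate every $a$ with $\hat d_{ac}\le r_t$ for some $c\in S_t$.

A beacon in a crowded region is deactivated early, while there are still few centers.

**Lemma 8 (Properties of the Cover).** *With probability at least $1-\zeta$, Cover takes time $\tilde O(M^{2\omega/3+8/h})$ and the following hold.*

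(i) *Every set of beacons of diameter at most $R$ lies in some cluster.*

(ii) *Every cluster has diameter at most $\chi R\le L$.*

(iii) *The cluster sizes sum to $\tilde O(M^{1+1/h})$.*

### 4.3 Resolving a Cluster

Let $Q$ be a cluster. Root $T$ at its lowest-numbered member $q$. A *clade* is a nonempty set of the form $Q_w=\{j\in Q:w\in[q,j]\}$. Its *top* is the deepest common ancestor of its members. A clade with top $w$ consists of the members located at $w$ and its *blocks*, which are the nonempty sets $Q_c$ for the children $c$ of $w$.

The routine **Clades** first changes signs so that every array in $Q$ has positive inner product with $y_q^1$. For each $j$ not located at $q$, it uses Lemma 6(iii) to select an array $y_j$ whose proxy $Y_j$ avoids $q$. Starting from $B=Q$, it splits a clade $B$ with unknown top $w$ as follows.

1. Choose $a\in B$ maximizing $\hat d_{qa}$, and put $\hat d_{qw}=\min_{j\in B}\hat g(q;a,j)$.
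2. Declare $j$ to be located at $w$ if $\hat d_{qj}<\hat d_{qw}+l/2$. Stop if this accounts for all of $B$.
3. Declare $\{j\in B:\hat g(q;a,j)>\hat d_{qw}+l/2\}$ to be the block of $a$.
4. For each remaining member $i$, form $z_i=\hat\rho_{qa}\,y_i-\hat\rho_{qi}\,y_a$.
5. Partition the remaining members by divide and conquer. Partition each half, keep one representative of each part, and merge the parts whose representatives $i,j$ have $|\langle z_i,y_j\rangle|\ge A^{-3}$. These pairs are found with Search.
6. Split each block in the same way.

The quantity $\langle z_i,y_j\rangle$ is a classical tetrad difference. It is nearly zero across blocks, so the pairs sought in Step 5 form a matching, whatever the degree of $w$.

**Lemma 9 (Correctness and Computational Complexity of Clades).** *With probability at least $1-\zeta$, the routine finds every clade, its blocks, and the members located at its top $w$. It also has $|\hat d_{qw}-d_{qw}|\le3l/40$. It takes time $\tilde O(|Q|^{2\omega/3+5/h})$.*

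## 5. The FastGrouping Algorithm

### 5.1 Placing Beacons at Hidden Nodes

The routine **Promote** starts from beacons at distinct nodes, including the original beacons of $V$. It runs Cover at scale $4r$ and Clades on every cluster. For each clade whose top $x$ carries no member of the cluster, it does the following.

1. For each member $j$, put $c_j=\exp(\hat d_{qx}-\hat d_{qj})$. Call $j$ *near* if $c_j\ge e^{-r-1/4}$.
2. Call a block *usable* if it contains a set $S$ that is either a single near observed node or an antichain of near members with $\sum_{j\in S}c_j^2\ge4$.
3. If two blocks are usable, with sets $S^1,S^2$, form $\tilde y^s=\sum_{j\in S^s}c_jy_j$ for $s=1,2$. Otherwise skip this clade.
4. Let $y_q$ be an array of $q$ whose proxy avoids a member of the clade. Add a beacon at $x$ with arrays $\tilde y^s/\hat\gamma_s$, where

$$\hat\gamma_s=\left(\frac{\langle\tilde y^1,\tilde y^2\rangle\,\langle\tilde y^s,y_q\rangle}{\langle\tilde y^{3-s},y_q\rangle}\right)^{1/2}. \tag{2}$$

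**Lemma 10 (Correctness and Progress of Promote).** *Suppose that (I) and (E) hold at each call and that no subroutine fails.*

(i) *Each new pair of arrays represents a beacon satisfying (I).*

(ii) *After $\lfloor\log_2m\rfloor$ calls, with duplicates removed between calls, every node is within distance $r$ of a beacon.*

### 5.2 Assembling the Tree

The routine **Assemble** also starts from beacons at distinct nodes.

1. Run Cover at scale $4r$. By breadth-first search, number the beacons so that each $i>1$ shares a cluster with some $\pi(i)<i$.
2. Run Cover at scale $8\chi r$ and Clades on every cluster.
3. For each $i>1$, list the pairs $(\min Q,\min B)$ over all clusters $Q$ and their clades $B\ni i$ with $\min B<i$. Choose a listed pair $(a,b)$ minimizing $\hat g(i;a,b)$.
4. Insert the beacons in order, attaching $i$ to the path $[a,b]$ as detailed in Appendix A.8.

**Lemma 11 (Correctness of Assemble).** *Suppose that (I) and (E) hold, every observed node carries a beacon, and every node is within distance $r$ of a beacon. Unless a subroutine fails, Assemble returns $T$ and every edge distance to within $l/5$.*

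### 5.3 Sample and Computational Complexity

**FastGrouping** starts with the beacons of the observed nodes, normalized on the first batch. It performs rounds $0,\dots,k$, each on its own batch. We take $k=0$ for shallow models and $k=\lfloor\log_2m\rfloor$ in general.

Each round first removes duplicates. It runs Cover at scale $4r$ and Clades, and deletes every beacon located at the same node as an older one. The last round then calls Assemble, and every other round calls Promote.

**Theorem 12 (Sample and Computational Complexity of FastGrouping).** *For every $\epsilon\in(0,1]$ there is a constant $C$ with the following property. Let a Gaussian or discrete model satisfy (C1) and (C2) and have branching radius at most $r$. For $\eta\in(0,1/2)$, put*

$$n_0=\left(\frac{e^r}{l\mu}\right)^{C}\log\frac m\eta .$$

*Given $l,r,\mu$, FastGrouping returns $T$ and all edge distances to within $l/5$, with probability at least $1-\eta$, in time $O(m^{2\omega/3+\epsilon}n_0^{\,C})$. It uses at most:*

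(i) *$n_0$ samples if the model is shallow at radius $r$;*

(ii) *$n_0\log_2(2m)$ samples in general;*

(iii) *$n_0$ samples, with the modification in Appendix A.9, if all edge distances are multiples of $l$ and the model is symmetric discrete, or Gaussian with known variances.*

When $l,r,\mu$ are constants and $1/\eta$ is polynomial in $m$, applying the theorem with $\epsilon/2$ gives time $O(m^{2\omega/3+\epsilon})$. By Proposition 2, part (i) covers the setting of Choi et al., and part (ii) covers every depth when $2e^{-2u}>1$. Since $l$ may be replaced by any smaller number, the edge distances can be estimated to any fixed accuracy.

## 6. Limits on the Running Time

In the *light bulb problem*, we are given $m\ge4$ sequences of $n$ uniform random signs. All signs are independent, except that one unknown pair of sequences has correlation $\varrho\in(0,1)$ in each coordinate. The task is to find that pair. Karppa et al. (2018, Corollary 2.2) solve it in time $m^{2\omega/3+\epsilon}$ with $n=O(\log m)$.

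**Proposition 13 (Two Hidden Nodes).** *There is a family of binary symmetric models with two hidden nodes, $\delta=1$, $l=\frac12\log(1+\varrho)$ and $u=\log2$ such that:*

(i) *Learning the family from $n$ samples solves the light bulb problem, with the same success probability and $O(mn)$ additional time.*

(ii) *An algorithm that sees only entries of the exact distance matrix must read $\Omega(m^2)$ of them to succeed with constant probability.*

Part (ii) is a standard observation. Together with Theorem 12, it shows that logarithmically many samples allow faster learning than the exact distances do.

## 7. Conclusion

Latent trees can be learned from polylogarithmically many samples in time $m^{2\omega/3+\epsilon}$. No degree bound is required, and a bounded branching radius replaces a bounded depth. The result is asymptotic: the proof gives $C=(2/\epsilon)^{O(1/\epsilon)}$, and we make no claim of a practical speedup. Proposition 13(i) is a reduction, so it does not establish that the exponent is optimal.

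## Appendix A. Proofs

### A.1 Proof of Proposition 2: Bounds on the Branching Radius

(i) Walk from $w$ into the branch for $\delta+1$ hops without backtracking, stopping at any observed node. This is possible by (C1). If the walk ends at a hidden node, that node has an observed node within $\delta$ hops, necessarily in the same branch.

(ii) Choose an integer $t$ with $(be^{-2u})^t\ge8e^{2u}$. If the branch has no observed node within $t+1$ hops of $w$, it has at least $b^t$ nodes at exactly $t+1$ hops. They form an antichain with $\sum\rho_{wx}^2\ge b^te^{-2u(t+1)}\ge8$. Take $r=\max\{1,(t+1)u\}$. ∎

### A.2 Proof of Lemma 3: Scalar Representation

In the Gaussian case, let $Z_w$ be $X_w$ scaled to unit variance. In the discrete case, let $\mathbf e_x$ denote a standard basis vector and put

$$Z_w=\frac{\det\big(\mathbf e_{X_w^{(1)}},\dots,\mathbf e_{X_w^{(K)}}\big)}{\sqrt{K!\det\mathbf M^w}}.$$

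The numerator is $\pm1$ if the $K$ symbols are distinct and $0$ otherwise. Hence $\mathbb EZ_w^2=1$ and $|Z_w|\le\mu^{-1/2}$. Also $\mathbb EZ_w=0$ by antisymmetry.

Let $(v,w)$ be an edge. Given the $K$ symbols at $v$, the columns are independent. By multilinearity, as in Andréief's identity, the conditional mean of the numerator at $w$ is $\det((\mathbf M^v)^{-1}\mathbf J^{vw})$ times the numerator at $v$. So the conditional mean of $Z_w$ is $\pm\rho_{vw}Z_v$, as it is in the Gaussian case. Change the signs of the $Z_w$, from a root downward, to make every sign positive. The Markov property then gives $\mathbb EZ_vZ_w=\rho_{vw}$ for all pairs, and (i) is clear.

For (ii) in the discrete case, let $\Xi_w=Z_w-\rho_{vw}Z_v$, where $v$ is the parent of $w$, and let $\Xi_w=Z_w$ at the root. In top-down order these are martingale differences. They are bounded by $2\mu^{-1/2}$ and have variance at least $1-e^{-2l}\ge l/2$. Writing $Y=\sum f_w\Xi_w$, Hoeffding's lemma gives

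$$\mathbb Ee^{tY}\le\exp\Big(\frac{2t^2}{\mu}\sum f_w^2\Big)\le\exp\Big(\frac{4t^2\,\mathbb EY^2}{l\mu}\Big).$$

The final bound also holds for Gaussians. Bounds of this kind appear in Peres and Roch (2011). Thus $YY'$ has subexponential norm $O(v/(l\mu))$, and Bernstein's inequality gives (ii) (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). ∎

### A.3 Proofs of Lemmas 5 and 6: Distances Between Beacons

We have

$$\mathbb EYY'=\rho_{vw}\sum_{i,j}\nu_i\nu_j'\exp(d_{iv}+d_{vw}+d_{wj}-d_{ij}).$$

The exponent is zero if the walk from $i$ through $v$ and $w$ to $j$ does not backtrack. Otherwise it is at least $2l$. This proves the inequality and parts (i) and (ii) of Lemma 5. Any given branch is missed by at least one proxy of a beacon, so one of the four pairs attains equality.

For Lemma 6(i), we have $\mathbb EYY'\le e^{4r}$, so the error is at most $3e^{4r}\xi/A+2\tau\le\xi$. For (ii), the larger of $\rho_{ab}$ and $\hat\rho_{ab}$ is at least $e^{-4L}$. Their logarithms therefore differ by at most $2\xi e^{4L}\le l/20$. For (iii), the bound $l\rho_{ab}\ge1/A>4\xi$ gives

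$$\rho_{ab}+\xi<e^l(\rho_{ab}-\xi)\qquad\text{and}\qquad e^l(\rho_{ab}+\xi)<e^{2l}\rho_{ab}-\xi .$$

Now apply Lemma 5(i). ∎

### A.4 Proof of Lemma 7: Search

Pad the lists $(a_i)$ and $(b_j)$ with zero vectors so that each has length $M=g^3$, with $g\ge2$ an integer. Call a pair *loud* if its absolute inner product exceeds $\theta^{h+1}$. The *degree* of an index is the number of loud pairs containing it.

We describe a two-part trial that finds any fixed target pair with probability at least $1/2$. Every candidate is checked directly, so $O(\log(M/\zeta))$ trials suffice.

*Large degrees.* Draw $g$ indices from each list, uniformly with replacement. Flag every index that forms a loud pair with a drawn index. The expected number of flags is at most $2sg$. If there are at most $20sg$, compare each flagged vector with the entire opposite list. An index of degree greater than $g^2$ is processed with probability at least $1-e^{-1}-1/10>1/2$. The cost is $O(sg^4N')$.

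*Small degrees.* Let $b=\lceil\log_2M\rceil$, $G=100bg$ and $P=32sg^2$. Let $t$ be the least positive integer with $\theta^{2th}\le1/G$, and let $D=\lceil G\,3^t\theta^{-2t}\rceil$.

Define a random map $f:\mathbb R^{N'}\to\mathbb R^D$. Each coordinate of $f(a)$ is $D^{-1/2}\prod_{e=1}^t\langle w_e,a\rangle$, with fresh uniform sign vectors $w_e$ for each coordinate. Since $\mathbb E\langle w_e,a\rangle^4\le3$, the variable $\langle f(a_i),f(b_j)\rangle$ has mean $\langle a_i,b_j\rangle^t$ and variance at most $3^t/D\le\theta^{2t}/G$. With an independent map $f'$ of the same kind, put

$$\kappa_{ij}=\langle f(a_i),f(b_j)\rangle\,\langle f'(a_i),f'(b_j)\rangle .$$

By Chebyshev's inequality, a target pair has $|\kappa_{ij}|\ge\theta^{2t}/4$ except with probability $8/G\le0.04$. A pair that is not loud has $\mathbb E\kappa_{ij}^2\le4\theta^{4t}/G^2$.

Hash each list independently and uniformly into $P$ buckets, and give the indices independent uniform signs $\varepsilon_i,\varepsilon_j'$. For each pair of buckets and each of the $2b$ bit positions of $(i,j)$, compute $\sum\varepsilon_i\varepsilon_j'\kappa_{ij}$ over the pairs in those buckets whose bit is $1$. Decode the bit as $1$ if the sum exceeds $\theta^{2t}/8$ in absolute value. This gives one candidate for each pair of buckets.

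Consider a target pair whose two degrees are at most $g^2$. Another loud pair falls in its two buckets with probability at most $2g^2/P+sM/P^2\le0.07$. The expected number of other pairs there is at most $2M/P+M^2/P^2\le g^2$. The signs cancel all cross terms, so in each sum the pairs that are not loud contribute a term with second moment at most $4g^2\theta^{4t}/G^2$. All $2b$ such terms are below $\theta^{2t}/8$ in absolute value, except with probability $512bg^2/G^2\le0.06$. The target is therefore decoded with probability greater than $1/2$.

*Cost.* Let $\omega'=\omega+1/h\le3$ and $F=\max\{P,D^2\}$. For each bit position, form in each bucket the matrix $\sum\varepsilon_if(a_i)f'(a_i)^{\mathsf T}$ over the relevant indices, and do likewise for the second list. Cutting buckets into groups of at most $D$ indices, this takes $O(P+M/D)=O(P)$ products of $D\times D$ matrices. Their cost is $O(F^{1+\omega'/2})=O(F^{\omega'})$.

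The required sums are the Frobenius inner products of these matrices. They form one matrix product with all dimensions at most $F$, which also costs $O(F^{\omega'})$. Evaluating $f,f'$ and checking the candidates costs $O(F^2tN')$, and $t=O(\log G)$.

By the minimality of $t$, we have $3^t\le\theta^{-2t}\le\theta^{-2}G^{1/h}$. Hence $F=O(s\theta^{-8}G^{2+4/h})$. Finally, $(2+4/h)\omega'/3\le2\omega/3+5/h$. ∎

### A.5 Proof of Lemma 8: Properties of the Cover

*Implementation.* The vectors $\bar y=e^{-5r/2}y$ have norm at most $1$. Put

$$\kappa_{ac}=\big|\langle\bar y_a^1\otimes\bar y_a^1\otimes\bar y_a^2\otimes\bar y_a^2,\ \bar y_c^1\otimes\bar y_c^2\otimes\bar y_c^1\otimes\bar y_c^2\rangle\big| .$$

This is a product of four numbers in $[0,1]$, the least of which is $e^{-5r}\hat\rho_{ac}$. Hence

$$\hat d_{ac}+5r\le-\log\kappa_{ac}\le4\hat d_{ac}+20r .$$

At level $t$, apply Search to these tensors, for active $a$ and $c\in S_t$, with $\theta=e^{-10r_t}\ge A^{-2}$. Since $r_t\ge40r$, every pair with $\hat d_{ac}\le2r_t+1$ is a target. Since $\theta^{h+1}=e^{-r_{t-1}}$, every loud pair has $\hat d_{ac}\le r_{t-1}-1$.

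*Sparsity.* Let $\Lambda=\log(2hM/\zeta)$, and consider the set $\{c:\hat d_{ac}\le r_{t-1}\}$. Suppose it has more than $\Lambda/p_{t-1}$ members, which is impossible for $t=1$. Then it meets $S_{t-1}$ except with probability $e^{-\Lambda}$, and $a$ is inactive at level $t$. Otherwise, by the Chernoff bound, it has at most $s=\lceil6\Lambda M^{1/h}\rceil$ members in $S_t$, except with probability $e^{-\Lambda}$.

A union bound over $a$ and $t$ shows that, with probability at least $1-\zeta/2$, every level has at most $sM$ loud pairs. This gives (iii). Lemma 7, with failure probability $\zeta/(2h)$ per level, gives the running time.

*Geometry.* Every beacon is eventually deactivated, because $S_h$ contains all of them. Given a set of diameter at most $R$, consider the first level $t$ at which one of its members is deactivated, say by $c$. All its members $j$ are active at the start of that level. By Lemma 6(ii), they satisfy $\hat d_{jc}\le r_t+R+l/10\le2r_t$. This proves (i). Each cluster has diameter at most $4r_1+l/10\le\chi R$, which proves (ii). ∎

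### A.6 Proof of Lemma 9: Correctness and Computational Complexity of Clades

By Lemma 5, all covariances of proxies in $Q$ are at least $e^{-L}>\xi$. So the sign changes give all the scalars $\beta$ one sign, and afterwards $|\langle y,y'\rangle-\mathbb EYY'|\le\xi$.

The distance from $q$ to $[a,j]$ is the distance from $q$ to the deepest common ancestor of $a$ and $j$. Its minimum over $j\in B$ is $d_{qw}$. By (1), $\hat d_{qw}$ has the stated accuracy.

Step 2 is correct because $d_{qj}-d_{qw}$ is either $0$ or at least $l$. If some member is strictly below $w$, then so is $a$. The distance from $q$ to $[a,j]$ is then at least $d_{qw}+l$ for $j$ in the block of $a$, and equals $d_{qw}$ for all other $j\in B$. So Step 3 is correct.

Let $i,j$ be remaining members. Each selected proxy is supported in the subtree of its own node. Hence $\mathbb EY_aY_j=\rho_{aw}\rho_{wj}$, and

$$\rho_{qa}\,\mathbb EY_iY_j-\rho_{qi}\,\mathbb EY_aY_j=\rho_{qa}\big(\mathbb EY_iY_j-\rho_{iw}\rho_{wj}\big). \tag{3}$$

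If $i$ and $j$ are in different blocks, (3) vanishes by Lemma 5. If they are in the same block, then $\mathbb EY_iY_j\ge\rho_{ij}$ and $\rho_{iw}\rho_{wj}\le e^{-2l}\rho_{ij}$. In that case (3) is at least $e^{-2L}(1-e^{-2l})\ge A^{-2}/2$.

The inner product $\langle z_i,y_j\rangle$ differs from (3) by at most $2\xi(e^{4r}+2)\le\xi A$, and both vectors have norm at most $\sqrt A$. Divide them by $\sqrt A$. The absolute inner products are then at least $A^{-4}$ within blocks and at most $\xi=(A^{-4})^{h+1}$ across blocks. Representatives from one half lie in distinct blocks. So Lemma 7 applies with $\theta=A^{-4}$ and $s=1$.

Every proper subclade of $B$ lies in a block, so the recursion finds all clades. Each beacon belongs to at most $L/l+1\le A$ clades, and each divide and conquer has logarithmic depth. This gives the running time. There are $O(|Q|^2)$ searches, among which we divide the failure probability. ∎

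### A.7 Proof of Lemma 10: Correctness and Progress of Promote

(i) We may assume that the common sign of the scalars $\beta$ in the cluster is positive. By Lemmas 6 and 9, $c_j/\rho_{xj}\in[e^{-1/8},e^{1/8}]$. So every member within distance $r$ of $x$ is near, and every near member is within distance $r+1/2$.

Fix $S=S^s$. Since $Y_j$ is supported in the subtree of $j$, the variable $Y_j/\rho_{xj}$ is a proxy for $x$. Therefore $\tilde y^s$ holds the values of $\gamma_sY^s$, where

$$\gamma_s=\sum_{j\in S}c_j\beta_j\rho_{xj},\qquad \lambda_j=\frac{c_j\beta_j\rho_{xj}}{\gamma_s},\qquad Y^s=\sum_{j\in S}\lambda_j\frac{Y_j}{\rho_{xj}} .$$

The $\lambda_j$ are positive and sum to $1$, so $Y^s$ is a proxy for $x$. The two blocks lie in different branches, so $(Y^1,Y^2)$ is a beacon.

If $S$ is a single observed node, then $\mathbb E(Y^s)^2\le e^{2r+1}\le e^{4r}$. Otherwise $S$ is an antichain, so $\mathbb EY_jY_{j'}=\rho_{jj'}\le1$ for $j\ne j'$. Moreover,

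$$\sum_{j\in S}\frac{\lambda_j^2}{\rho_{xj}^2}=\frac{\sum c_j^2\beta_j^2}{\gamma_s^2}\le\frac{(1.01)^2e^{1/4}}{(0.99)^2\sum c_j^2}\le\frac12 .$$

Separating off-diagonal and diagonal terms gives $\mathbb E(Y^s)^2\le e^{2r+1}+e^{4r}/2\le e^{4r}$.

It remains to check the scaling. The node $x\ne q$ lies on the path from $q$ to every member of the clade, so $Y_q$ avoids $x$. By Lemma 5, $\mathbb EY^1Y^2=1$ and $\mathbb EY^sY_q=\rho_{xq}\ge e^{-L}$.

Each $Y^s$ combines stored proxies with positive coefficients summing to at most $e^{r+1/2}$. By (E), the batch averages of these three products have relative error at most $\tau e^{2r+1+L}\le\tau A^2$. In (2), the factors $\gamma_{3-s}$ and $\beta_q$ cancel. Hence

$$|\gamma_s/\hat\gamma_s-1|\le2\tau A^2\le\xi/A .$$

This bound does not involve earlier scaling errors, so they do not accumulate.

(ii) We prove the following claim by induction on $k$. After $k$ calls, consider any branch at any node $w$ that has fewer than $2^{k+1}$ observed nodes. Within distance $r$ of $w$, it contains either an observed node or an antichain of beacons with $\sum\rho_{wx}^2\ge6$.

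An antichain as in Definition 1 has at least eight members, each with an observed node in its subtree. So the case $k=0$ follows from that definition.

For the step, take a branch at $w$ with fewer than $2^{k+2}$ observed nodes, none within distance $r$ of $w$. Let $S$ be the antichain from Definition 1. Its members are hidden. In call $k+1$, some cluster $Q$ contains all beacons within distance $2r$ of $w$. Let $q$ be its root.

With $T$ rooted at $w$, the subtrees of the members of $S$ are disjoint. At most one of them has $2^{k+1}$ or more observed nodes, and at most one contains $q$. Discard those members. The rest have $\sum\rho_{wx}^2\ge6$.

Let $x$ be a remaining member without a beacon. By (C1), it has two branches that do not contain $w$. Neither contains $q$, and the induction hypothesis applies to both. The observed nodes or antichains it supplies lie within distance $2r$ of $w$, and hence in $Q$. So $Q_x$ is a clade with top $x$. It has two usable blocks, because $6e^{-1/4}>4$. Thus $x$ receives a beacon, which completes the induction.

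For $k=\lfloor\log_2m\rfloor$, the claim applies to every branch. ∎

### A.8 Proof of Lemma 11: Correctness of Assemble

*Ordering.* Assign to every node a nearest beacon. Adjacent nodes receive beacons at distance at most $3r$, and these share a cluster. So the breadth-first search reaches all beacons, and $d_{i\pi(i)}\le4\chi r$.

*The chosen pair.* Put $\pi(1)=1$. Let $T_{i-1}=\bigcup_{j<i}[j,\pi(j)]$ be the subtree spanned by the earlier beacons, and let $\alpha$ be its node closest to $i$. Then $\alpha\in[i,\pi(i)]$, and $\alpha\in[j,\pi(j)]$ for some $j<i$. The set $\{i,j,\pi(j)\}$ has diameter at most $8\chi r$, so it lies in a cluster $Q$ of the second cover.

The root $q=\min Q$ precedes $i$, so $\alpha\in[q,i]$. Also $\alpha$ lies on $[q,j]$ or on $[q,\pi(j)]$. Hence the clade $Q_\alpha$ contains $i$ and an earlier beacon. It contributes a listed pair whose path contains $\alpha$.

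Every listed path lies in $T_{i-1}$. Its distance from $i$ is $d_{i\alpha}$ if it contains $\alpha$, and at least $d_{i\alpha}+l$ otherwise. By (1), the chosen path $[a,b]$ contains $\alpha$. So $\alpha$ is the *median* of $i,a,b$, the node common to their three connecting paths.

*Insertion.* We maintain a tree whose nodes are nodes of $T$ and whose edges represent internally disjoint paths with union $T_{i-1}$. Each node $w$ stores three beacons, at pairwise distances at most $L$, whose median is $w$. Initially, node $1$ stores $(1,1,1)$.

For any beacon $a$, the distance $d_{aw}$ is the largest of the distances from $a$ to the three paths joining the stored beacons. Indeed, all three paths contain $w$, and one of them misses the branch containing $a$. So when $d_{aw}\le2L$, formula (1) estimates $d_{aw}$ to within $3l/40$.

Compare $\hat g(a;i,b)$, which estimates $d_{a\alpha}$, with the estimates of $d_{aw}$ along the current path from $a$ to $b$. The true differences are $0$ or at least $l$ in absolute value, and the errors are at most $3l/20$. So we identify $\alpha$ with an existing node or find the edge containing it. In the second case, we subdivide that edge and store $(i,a,b)$.

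If $\hat g(i;a,b)<l/2$, then $i$ is located at $\alpha$. Otherwise we attach $i$ to $\alpha$ and store $(i,i,i)$. The path from $a$ to $b$ has at most $L/l$ edges and is found by following parent pointers from both ends.

At the end, the represented paths cover $T$, since all leaves are observed. An interior node of such a path would be hidden and of degree two, contrary to (C1). So the output is $T$.

Finally, for an edge $(w,w')$, we have $d_{ww'}=\max_a(d_{aw'}-d_{aw})$, where $a$ ranges over the beacons stored at $w$. All these distances are at most $2L$. This gives an estimate with error at most $3l/20$. ∎

### A.9 Proof of Theorem 12: Sample and Computational Complexity of FastGrouping

*Parts (i) and (ii).* Beacons at one node share a cluster, where they are the members located at the top of a clade. So duplicates are removed correctly, the original beacons survive, and at most $|W|\le2m$ beacons remain.

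A cluster $Q$ has at most $2|Q|$ clades. After Promote, the number $M$ of beacons is therefore $\tilde O(m^{1+1/h})$, and also $O(hm^2)$. In particular, the numbers of proxies and of subroutine calls are polynomial in $m$. Choose $\zeta=\eta/\operatorname{poly}(m)$ so that the failure probabilities of the subroutines sum to at most $\eta/2$.

Condition on success in all earlier rounds. The proxies stored at the start of a round are determined by earlier batches and earlier random choices, so they are independent of the current batch. Take

$$N=C'\,\frac{e^{8r}}{(\tau l\mu)^2}\,\log\frac m\eta ,$$

where $C'$ depends only on $h$. By Lemma 3 and a union bound, (E) then fails in this round with probability at most $\eta/(2k+2)$.

Given (E) in round $0$, the initial normalization satisfies (I). Lemma 10(i) preserves (I). The hypothesis of Lemma 11 holds at once for shallow models, and by Lemma 10(ii) in general. So the output is correct with probability at least $1-\eta$.

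We use $(k+1)N$ copies. In the discrete case each copy takes $K\le1/\mu$ samples, since $\mu\le K!/K^K\le1/K$. Also $A\le(e^r/l)^{8\chi^2}$. This gives the stated sample sizes.

Each call to Cover takes time $\tilde O(M^{2\omega/3+8/h})$. The calls to Clades on its clusters take total time

$$\tilde O\Big(M^{2\omega/3+5/h-1}\sum_Q|Q|\Big)=\tilde O\big(M^{2\omega/3+6/h}\big).$$

The remaining work is $\tilde O(\sum_Q|Q|)$. In particular, a heaviest antichain in a clade is found in linear time: it is either the member at the top or the union of heaviest antichains of the blocks. There are $O(\log m)$ rounds, and

$$(1+1/h)(2\omega/3+8/h)\le2\omega/3+11/h\le2\omega/3+\epsilon .$$

This gives the time bound. We halt any run that exceeds it.

*Part (iii).* We reuse one batch, by the discretization argument of Daskalakis et al. (2011). The numbers $|\sigma_i|$ are now known, so we start with $|\beta|=1$. We round every $\hat d_{ab}$ to the nearest multiple of $l$ and resolve all arbitrary choices by index. In Promote, we divide by $\sum_{j\in S^s}c_j^2$ instead of $\hat\gamma_s$.

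Rounding changes each estimate by at most $1/2$, which the two margins of $1$ in A.5 absorb. Every distance up to $3L$ becomes exact. Thus $c_j=\rho_{xj}$ and $\gamma_s=\sum c_j^2$, so $|\beta|=1$ persists.

Draw in advance the random numbers that determine the sets $S_t$. Consider the ideal run that uses the true distances, avoidance relations and clades. Its proxies do not depend on the samples, and there are polynomially many of them. So (E) holds for all of them on a single batch, with probability at least $1-\eta/2$. By induction on the rounds, the actual run on that batch stores the same proxies unless a subroutine fails. The rest of the proof is unchanged. ∎

### A.10 Proof of Proposition 13: Two Hidden Nodes

For a pair $\{a,b\}\subset V$, join $a$ and $b$ to a hidden node $w'$ by edges of correlation $\sqrt{1+\varrho}/2$. Join $w'$ to a hidden node $w$ by an edge of correlation $1/\sqrt{1+\varrho}$. Join every other observed node to $w$ by an edge of correlation $1/2$.

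(i) For each coordinate of a light bulb instance, draw a uniform sign $X_w$. Replace each of the $m$ signs by $X_w$, independently with probability $1/2$. Given $X_w$, each resulting sign has mean $X_w/2$. They are conditionally independent except for the planted pair, whose product has conditional mean $(1+\varrho)/4$. The law of two signs is determined by their means and the mean of their product. So the result is an exact sample from the model of the planted pair, and the tree reveals that pair.

(ii) Every off-diagonal entry of the distance matrix equals $2\log2$, except the entry for $\{a,b\}$. For a uniformly random pair, an algorithm that reads $t$ entries succeeds with probability at most $(t+1)/\binom m2$. ∎
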